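# Local Gradient Codes: The Exact Worst-Case Trade-off Between Coding Radius and Decoding Radius in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study gradient coding on a connected undirected network without a fusion center. Each worker encodes the local objective functions owned within $r$ hops, and each worker must recover the full gradient from the coded gradients held within $t$ hops. On a network of diameter $D$, all data can reach all workers once $r+t\ge D$. We prove that an exact code exists on every network of diameter $D$ if and only if $r+3t\ge 3D$ or $3r+t\ge 3D$. Under this condition, one coded function per worker with coefficients $0$ and $1$ suffices. When it fails, some networks admit no exact code even if each worker sends any prescribed number of vectors, produced by nonlinear encoders (continuous ones, for real gradients). For fixed $D$, these networks have size polynomial in that number. The same threshold holds for linear codes that only approximate all weights within a constant factor. For exact codes, it is also asymptotically sharp on networks of maximum degree three.

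## I. Introduction

Distributed learning, estimation and signal processing often require minimizing
$$f(\mathbf x)=\sum_{l=1}^n f_l(\mathbf x),\qquad \mathbf x\in\mathbb R^N, \tag{I.1}$$
where $f_l$ is owned by worker $l$ of a connected undirected network $\mathcal G=(V,E)$, $V=\{1,\dots,n\}$. Gradient coding [2] stores the local functions redundantly, so that a fusion center can recover $\nabla f$ despite stragglers. It has been developed for many loads and data placements [3]–[5], for approximate recovery [6], and in combination with gossip [7].

The CoDGraD scheme of Atallah, Rahnavard and Sun [1] makes every worker a decoder. Worker $j$ holds a coded function $g_j$, and each worker $i$ can reassemble the objective:
$$g_j=\sum_l b(j,l)f_l,\qquad f=\sum_j a(i,j)g_j .$$
In terms of the coding matrix $\mathbf B$ and the decoding matrix $\mathbf A$, this requires
$$\mathbf A\mathbf B=\mathbf 1_{n\times n}. \tag{I.2}$$
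In [1], both the data used for coding and the messages used for decoding come from neighbors. The analysis there starts from a pair $(\mathbf A,\mathbf B)$ that matches the topology. It does not determine when such a pair exists.

We address this existence problem for an arbitrary *coding radius* $r$ and *decoding radius* $t$. That is, we require $b(j,l)=0$ if $\operatorname{dist}(j,l)>r$, and $a(i,j)=0$ if $\operatorname{dist}(i,j)>t$. From a common initial point, the iteration
$$\mathbf x_i(k+1)=\mathbf x_i(k)-\alpha_k\sum_j a(i,j)\nabla g_j(\mathbf x_j(k))$$
reproduces centralized gradient descent at every worker. Data are moved over $r$ hops once, and a latency of $t$ hops is paid in every iteration. The problem is therefore how much latency a given amount of coding can remove.

If $\mathcal G$ has diameter $D$, then $r+t\ge D$ is necessary. It is sufficient on trees [8] and on distance-regular graphs [9], where $\mathbf 1_{n\times n}$ is a product of $D$ one-hop matrices. Hendrickx, Jungers, Olshevsky and Vankeerberghen [9] showed that it is not always sufficient: they gave a ten-vertex graph of diameter two with no solution for $r=t=1$. Tripathy and Ramamoorthy [10] constructed directed acyclic networks in which every source reaches every sink, but sums can be computed only at an arbitrarily small rate. These are the closest results that we know.

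### A. Objectives and Contributions

Throughout, $D\ge1$ and $0\le r,t\le D$ are integers. Our main result is that every network of diameter $D$ admits an exact code with radii $(r,t)$ if and only if
$$r+3t\ge 3D\qquad\text{or}\qquad 3r+t\ge 3D. \tag{I.3}$$
Equivalently, the smallest decoding radius that can be guaranteed is
$$t^*(D,r)=\min\{\,D-\lfloor r/3\rfloor,\ 3(D-r)\,\}. \tag{I.4}$$
Up to $r=3D/4$, each hop of latency saved costs three hops of coding radius. Beyond that point, each further hop of coding radius saves three hops of latency.

Sufficiency follows from a short covering construction. The construction also tolerates stragglers, and on every network it is within a factor of three of the optimal radius (Theorem II.1).

The main work is the converse. When (I.3) fails, none of the following removes the obstruction in the worst case:

- nonlinear encoding with polynomially many messages per worker, assuming continuous encoders in the real case (Theorem IV.1);
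- restricting to networks of maximum degree three, if (I.3) fails by a fixed fraction of $D$ (Theorem IV.2);
- asking a linear code only for weights within a constant factor of the correct ones (Theorem V.1).

A bottleneck between designated sources and sinks, as in [10], is not enough here. The relays themselves must be within $D$ hops of all workers. Each path added for this purpose brings new workers, whose coded functions may bypass the bottleneck. Theorem III.1 constructs a finite network that is closed under adding such paths and keeps the bottleneck.

Several tools are borrowed. The covering step is Vitali's lemma, used as in approximation algorithms for bottleneck problems [11]. Describing points by their distance functions is classical [12]. Masking by an auxiliary matrix of large rank follows Razborov [13], and the converse in [10] is related. The approximate converse uses a dual polynomial in the manner of the pattern matrix method [14].

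Our results concern one-shot recovery of the gradient. We do not constrain the computation load, and we do not claim lower bounds on the iteration count of general optimization methods.

### B. Organization and notations

Section II defines and constructs local codes. Section III builds the extremal networks. Sections IV and V prove the converses for exact and approximate recovery. Section VI gives an example, and Section VII concludes.

We write $\mathcal B(v,r)$ for the ball of radius $r$ about $v$. For matrices, $\circ$ is the entrywise product, $\mathbf C[W,U]$ is the submatrix with rows $W$ and columns $U$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

## II. Local Gradient Codes and a Covering Construction

A *linear code of width $K$* gives every worker $K$ coded functions. Thus each worker has $K$ rows of $\mathbf B$ and $K$ columns of $\mathbf A$. The code is *$(r,t)$-local* if the rows of worker $j$ are supported in $\mathcal B(j,r)$ and its columns are supported in $\mathcal B(j,t)$. It is *exact* if (I.2) holds.

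An exact code *tolerates $s$ stragglers* if, for every set of at most $s$ workers, some permitted $\mathbf A$ satisfying (I.2) vanishes on their columns. A straggler fails to supply its own coded gradients, but messages can still be routed through it.

The converse covers a wider class. Let $\mathcal A$ be $\mathbb R^N$ or a nontrivial finite abelian group, and let $\xi_l\in\mathcal A$ be the local gradients. In an exact $(r,t)$-local *general code of width $K$*:

- worker $j$ computes a message in $\mathcal A^K$ from the $\xi_l$ with $l\in\mathcal B(j,r)$;
- worker $i$ recovers $\sum_l\xi_l$, for all inputs, from the messages of $\mathcal B(i,t)$ and the $\xi_l$ with $l\in\mathcal B(i,r)$.

Encoders must be continuous when $\mathcal A=\mathbb R^N$. Otherwise encoders and decoders are arbitrary. Exact linear codes are general codes. Arbitrary real inputs occur as the gradients at the origin of $f_l(\mathbf x)=\frac12\|\mathbf x+\xi_l\|_2^2$.

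**Theorem II.1.** *Let $\mathcal G$ be any network and $s\ge0$. Consider exact linear codes that tolerate $s$ stragglers.*

*(i) Suppose worker $i$ may listen only to a prescribed set $\mathcal N_i$ of more than $s$ workers. Let $c_l$ be the least radius with $|\mathcal B(l,c_l)\cap\mathcal N_i|>s$ for all $i$. Every code uses $f_l$ at some worker at distance at least $c_l$ from $l$. Some code of width one, with coefficients in $\{0,1\}$, uses every $f_l$ only within distance $3c_l$.*

*(ii) Suppose $f_l$ may be used only by a prescribed set $\mathcal H_l$ of more than $s$ workers. Let $c_i'$ be the least radius with $|\mathcal B(i,c_i')\cap\mathcal H_l|>s$ for all $l$. In every code, worker $i$ sometimes listens to a worker at distance at least $c_i'$. In some code of width one, every worker $i$ listens only within distance $3c_i'$. For $s=0$, its coefficients are in $\{0,1\}$.*

*Proof.* If either lower bound failed, there would be a pair $(i,l)$ such that at most $s$ workers both use $f_l$ and are heard by $i$. When these workers straggle, the $(i,l)$ entry of $\mathbf{AB}$ is zero.

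For the constructions, let $\mathcal B_v$ be the ball about $v$ of radius $c_v$ in case (i), and of radius $c_v'$ in case (ii). Scan these balls in order of nondecreasing radius. Select a ball whenever it is disjoint from those already selected, and let $Z$ be the set of selected centers. Each $\mathcal B_v$ meets a selected ball $\mathcal B_{z(v)}$ of no larger radius. Hence $\mathcal B_{z(v)}$ lies in the ball about $v$ of three times the radius of $\mathcal B_v$. Workers outside the selected balls get $g_j=0$.

In case (i), give every worker of $\mathcal B_z$, $z\in Z$, the function $\sum_{l:z(l)=z}f_l$. For each $z\in Z$, worker $i$ picks one non-straggler in $\mathcal B_z\cap\mathcal N_i$, and it adds their functions.

In case (ii), we place a polynomial code, as in [4], [5], inside each selected ball. Choose $S_{z,l}\subset\mathcal B_z\cap\mathcal H_l$ of size $s+1$. For $j\in\mathcal B_z$, set
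$$b(j,l)=\prod_{j'\in S_{z,l}\setminus\{j\}}(j-j')^{-1}\quad\text{if } j\in S_{z,l},$$
and $b(j,l)=0$ otherwise. Let $P$ be a monic polynomial of degree $s$ that vanishes at the stragglers. Set $a(i,j)=P(j)$ on $\mathcal B_{z(i)}$, and $a(i,j)=0$ elsewhere. By Lagrange interpolation on $S_{z(i),l}$, the sum $\sum_j a(i,j)b(j,l)$ is the leading coefficient of $P$, which is one. ∎

### A. Conditions on the Diameter and the Two Radii

**Corollary II.2.** *If (I.3) holds, every network of diameter $D$ has an exact $(r,t)$-local linear code of width one with coefficients in $\{0,1\}$. If the minimum degree is at least $s$, and (I.3) holds with $3D+6$ in place of $3D$, then an exact $(r,t)$-local linear code of width one tolerates $s$ stragglers.*

*Proof.* Take $\mathcal N_i=\mathcal B(i,t)$. For $s=0$, a shortest path from $l$ to $i$ shows that $c_l\le D-t$. So $r\ge3(D-t)$ suffices.

For the second claim, $r+3t\ge 3D+6$ gives $t\ge1$. Choose $v$ on the same path within $t-1$ hops of $i$ and within $D-t+1$ hops of $l$. The ball $\mathcal B(v,1)$ has more than $s$ workers, so $c_l\le D-t+2$.

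The other alternative in (I.3) follows in the same way from part (ii), with $\mathcal H_l=\mathcal B(l,r)$. ∎

**Remark II.3.** Our definitions let relays forward any number of vectors, which only strengthens the converse. The first construction may use this freedom. For $s=0$, the second does not need it. Take all radii equal to $D-r$. Each selected ball sums its coded gradients toward its center in $D-r$ exchanges, and the result reaches every worker in $2(D-r)$ more. Each worker sends one vector per exchange.

## III. Formation of the Extremal Networks

In this section, assume that (I.3) fails and that $r+t\ge D$. Put
$$c=D-t,\qquad c'=D-r,\qquad L=r+t-D,\qquad M=2L+2 .$$
Then
$$r=L+c,\qquad t=L+c',\qquad 0\le L<2\min(c,c'),\qquad D=L+c+c'>2L. \tag{III.1}$$
In particular, $r,t<D$ and $M\le D+1$.

A *seed* is a zero-one matrix $\Lambda_0$, indexed by a set $Q$ of size $q\ge2$, whose ones are covered by $R\le q$ all-one submatrices. Let $X=Q^M$, and write its elements as $x=(x_0,\dots,x_L,x_0',\dots,x_L')$. Let $\Lambda=\Lambda_0^{\otimes M}$, so that
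$$\Lambda(y,x)=\prod_{i=0}^L\Lambda_0(y_i,x_i)\,\Lambda_0(y_i',x_i').$$

Consider a network with distinct marked workers $\operatorname{src}(x)$ and $\operatorname{snk}(x)$, $x\in X$, called *sources* and *sinks*. For each worker $v$, put
$$U_v=\{x:\operatorname{dist}(\operatorname{src}(x),v)\le r\},\qquad W_v=\{y:\operatorname{dist}(\operatorname{snk}(y),v)\le t\}.$$
Let $\rho(U,W)$ be the number of distinct nonzero rows of $\Lambda[W,U]$. It is zero if $U$ or $W$ is empty, and it does not increase when $U$ or $W$ shrinks. Put $\rho_v=\rho(U_v,W_v)$.

**Theorem III.1.** *For every seed, there is such a network of diameter $D$ with at most $(4q)^{M3^D}$ workers, in which every source is at distance $D$ from every sink and*
$$\sum_v\rho_v\le \tfrac14 M^3R\,q^{M-1}. \tag{III.2}$$

When $R$ is much smaller than $q$, the bound (III.2) is far below the order $q^M$ of $\Lambda$. This gap drives both converses.

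### A. Basic Rectangles

The *tiles* are the $R$ covering submatrices of $\Lambda_0$, together with its $1\times1$ zero submatrices. Every entry of $\Lambda_0$ lies in a tile.

Take $0\le j\le L$, a tile with column set $S$ and row set $T$, and symbols $e_i,e_i'\in Q$. A *basic rectangle* $(U,W)$ of the first kind is
$$U=\{x: x_j\in S,\ x_i=e_i\text{ for } i>j\},\qquad W=\{y: y_j\in T,\ y_i'=e_i'\text{ for all } i\}.$$
One of the second kind is
$$U=\{x: x_j'\in S,\ x_i=e_i\text{ for all } i\},\qquad W=\{y: y_j'\in T,\ y_i'=e_i'\text{ for } i>j\}.$$

**Proposition III.2.** *The sum of $\rho(U,W)$ over all basic rectangles is at most $MRq^{M-1}$.*

The proof is in Appendix A.

A *box* is a product of $M$ sets, each of which is $Q$, a singleton, or the row or column set of a tile. Both sides of a basic rectangle are boxes. There are at most $(4q)^M$ boxes, counting the empty set as one.

### B. States and Workers

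Consider pairs of functions $\phi,\psi:X\to\{0,1,2,\dots\}\cup\{\infty\}$, with minima $\mu=\min\phi$ and $\nu=\min\psi$. They should be thought of as distances to the sources and to the sinks. The pair is *active* if $\mu\le r$ and $\nu\le t$. It is a *state* if the following hold.

- **(S1)** $\mu+\nu\ge D$.
- **(S2)** For $x\ne\tilde x$, both $\phi(x)+\phi(\tilde x)>L$ and $\psi(x)+\psi(\tilde x)>L$.
- **(S3)** The coordinates $x_i$ with $i\ge\mu$ are constant on $\{\phi\le L\}$. The coordinates $y_i'$ with $i\ge\nu$ are constant on $\{\psi\le L\}$.
- **(S4)** If the pair is active, there is a basic rectangle $(U,W)$ such that $\phi=\mu$ on $U$, $\phi>r$ off $U$, $\psi=\nu$ on $W$, and $\psi>t$ off $W$.
- **(S5)** For every integer $\theta\ge0$, each of $\{\phi\le\theta\}$ and $\{\psi\le\theta\}$ is a union of at most $3^\theta$ boxes.

The *label* of a pair consists of the two functions
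$$\bar\phi=\min\{\phi,\ \mu+L+1,\ r+1\},\qquad \bar\psi=\min\{\psi,\ \nu+L+1,\ t+1\}.$$
The workers of our network are the labels of states. Two distinct workers are adjacent if their $\bar\phi$ differ by at most one at every point, and so do their $\bar\psi$.

The worker $\operatorname{src}(x)$ is the label of the state with $\phi(x)=0$ and all other values of $\phi$ and $\psi$ infinite. The worker $\operatorname{snk}(y)$ is defined in the same way with $\psi(y)=0$. These workers are distinct.

**Proposition III.3.** *Any two workers are at distance at most $D$.*

This is the closure property mentioned in the introduction. It is proved in Appendix B. With both propositions in hand, we can prove the theorem.

*Proof of Theorem III.1.* A label is determined by the sets $\{\phi\le\theta\}$ and $\{\psi\le\theta\}$ with $\theta<D$. By (S5), these are described by fewer than $3^D$ boxes. This gives the bound on the number of workers.

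Labels change by at most one along an edge. So a worker $v$ with label $(\bar\phi,\bar\psi)$ satisfies
$$\operatorname{dist}(\operatorname{src}(x),v)\ge\bar\phi(x),\qquad \operatorname{dist}(\operatorname{snk}(y),v)\ge\bar\psi(y). \tag{III.3}$$
If $U_v$ and $W_v$ are both nonempty, then $v$ is therefore the label of an active state.

For an active state, (S1) gives $c\le\mu\le r$ and $c'\le\nu\le t$. Hence $\mu+L\ge r$ and $\nu+L\ge t$, and (S4) yields
$$\bar\phi=\mu\text{ on }U,\quad \bar\phi=r+1\text{ off }U,\quad \bar\psi=\nu\text{ on }W,\quad \bar\psi=t+1\text{ off }W. \tag{III.4}$$
By (III.3), $U_v\subset U$ and $W_v\subset W$. Each basic rectangle accounts for at most $(L+1)^2=M^2/4$ labels of the form (III.4). Proposition III.2 now gives (III.2).

Finally, suppose a source and a sink were at distance less than $D$. Since $D\le r+t$, a shortest path between them would contain a worker within $r$ hops of the source and $t$ hops of the sink. By (III.3), that worker comes from an active state with $\mu+\nu<D$, contradicting (S1). Together with Proposition III.3, this proves the claims about distances. ∎

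## IV. Optimality of the Radius Condition for Exact Recovery

In this section, we show that Corollary II.2 cannot be improved by general codes.

**Theorem IV.1.** *Suppose that (I.3) fails. For every $K\ge1$, there is a network of diameter $D$ with at most $(2K)^{C}$ workers that has no exact $(r,t)$-local general code of width $K$, for any $\mathcal A$ as in Section II. The constant $C$ depends only on $D$.*

Together with Corollary II.2, this proves the characterization (I.3) and the formula (I.4).

It also shows that the factor three in Theorem II.1 is optimal. For any $c\ge1$, take $(D,r,t)=(4c,3c-1,3c)$ and $\mathcal N_i=\mathcal B(i,t)$. Then $c_l\le c$ for all $l$ when $s=0$, yet every code on the network of Theorem IV.1 of width at most $K$ moves some function at least $3c$ hops. Exchanging $r$ and $t$ treats part (ii).

**Theorem IV.2.** *Let $r_0,t_0\ge0$ be real numbers with $r_0+3t_0<3$ and $3r_0+t_0<3$. There are $\gamma>0$ and arbitrarily large networks of maximum degree three, with $n$ workers and diameter $D=O(\log n)$, that have no exact $(\lfloor r_0D\rfloor,\lfloor t_0D\rfloor)$-local general code of width at most $n^\gamma$. The constants depend only on $r_0$ and $t_0$.*

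Both proofs use the seed
$$Q=\{0,1\}^w,\qquad \Lambda_0=\mathbf 1_{q\times q}-\mathbf I_q,\qquad q=2^w. \tag{IV.1}$$
Two distinct symbols differ in some bit. The position and the value of that bit specify an all-one submatrix, so we may take $R=2w$.

**Proposition IV.3.** *Take the seed (IV.1), and any network with sources and sinks in which no source is within $r$ hops of a sink. Every exact $(r,t)$-local general code of width $K$ satisfies*
$$K\sum_v\rho_v\ge(q-1)^M .$$

The proof is in Appendix C. We now derive the two theorems.

*Proof of Theorem IV.1.* If $r+t<D$, take a path with $D$ edges. The output at one end does not depend on the input at the other.

Otherwise, apply Theorem III.1 with the seed (IV.1), where $q$ is the least power of two exceeding $(KM^3)^2$. Then $w\le\sqrt q$ and $(q-1)^M\ge q^M/2$. If a code of width $K$ existed, (III.2) and Proposition IV.3 would give
$$K\ge \frac{q}{wM^3}\ge\frac{\sqrt q}{M^3}>K .$$
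The size bound follows from $q\le2K^2M^6$ and $M\le D+1$. ∎

*Proof of Theorem IV.2.* By increasing $r_0$ and $t_0$ if necessary, we may assume $r_0+t_0\ge1$. Fix an integer $D_1$ so large that
$$r=\lceil r_0(D_1+2)\rceil+3,\qquad t=\lceil t_0(D_1+2)\rceil+3$$
violate (I.3) for diameter $D_1$. Let $\mathcal G_1$ be the network constructed in Section III for $(D_1,r,t)$ and the seed (IV.1). Let $n_1$ be its number of workers. Put $h=\lceil\log_2n_1\rceil$ and $\ell=2h(D_1+1)$. As $w\to\infty$, we have $\ell=O(w)$.

Replace each worker $v$ by a balanced binary tree with one leaf for each incident edge. Replace each edge by a path of length $\ell$ between the corresponding leaves. The new sources and sinks are the roots of the trees of the old ones.

The new network has maximum degree three and $n\le q^{O(1)}$ workers. Its diameter satisfies
$$D\le(D_1+1)(\ell+2h)=(D_1+2)\ell=O(\log n).$$
It therefore suffices to rule out codes with radii $(r-3)\ell$ and $(t-3)\ell$. Sources and sinks are at distance at least $D_1\ell$, so Proposition IV.3 applies to these radii.

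Assign each new worker $u$ to an old worker $v$: the owner of its tree, or an endpoint of its path. If $u$ is within $(r-3)\ell$ hops of a source, then $v$ is within $r-2$ hops of that source in $\mathcal G_1$. The same holds for sinks with $t$ in place of $r$. Hence $\rho_u\le\rho_v$.

If $\rho_u>0$, then $v$ has a label of the form (III.4) with $\mu\le r-2$ and $\nu\le t-2$. Every neighbor of $v$ is then active, and (III.4) forces it to have the same sets $U$ and $W$. So $v$ has at most eight neighbors, and at most $8\ell+7$ new workers are assigned to it.

By (III.2), $\sum_u\rho_u=O(w^2q^{M-1})$. Proposition IV.3 gives $K=\Omega(q/w^2)$. For a suitable $\gamma>0$ and all large $w$, this exceeds $n^\gamma$. ∎

## V. Optimality of the Radius Condition for Approximate Recovery

In this section, we drop the requirement (I.2). Worker $i$ then decodes the gradient of the reweighted objective $\sum_l(\mathbf{AB})(i,l)f_l$.

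**Theorem V.1.** *Suppose that (I.3) fails, and let $K\ge1$.*

*(i) For each $0\le\varepsilon<1$, there is a network of diameter $D$ on which every $(r,t)$-local linear code of width $K$ has an entry of $\mathbf{AB}$ outside $[1-\varepsilon,1+\varepsilon]$.*

*(ii) There is a network of diameter $D$, with $n$ workers, on which every such code satisfies*
$$\|\mathbf{AB}-\mathbf 1_{n\times n}\|_F\ge 2^{-6D-10}\,n .$$

*Both networks have at most $(2K)^C$ workers. Here $C$ depends only on $D$ and, in (i), on $\varepsilon$.*

By rescaling $\mathbf A$, part (i) rules out weights in $[1,\Gamma]$ for any prescribed $\Gamma$. Part (ii) has the following meaning for independent centered local gradients of equal variance. The mean squared decoding error, averaged over the workers, is at least a fraction of the mean squared full gradient, and that fraction does not depend on $K$ or $n$.

We need a seed whose large rank survives perturbation. Below, $\mathbb E$ denotes the average over all entries of a matrix.

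**Proposition V.2.** *Let $d\ge6$, and let $m\ge2^{d+1}$ be a power of two. There are a seed $\Lambda_0$ with $q=m^2$ and $R\le dm$, and a real matrix $\mathbf H_0$ with $\|\mathbf H_0\|\le2dm$, such that $\mathbf H_0\circ\Lambda_0$ has entries in $\{0,\pm1\}$. The fractions $\pi_\pm$ of its entries equal to $\pm1$ satisfy*
$$\pi_+\ge d\,2^{-d-1},\qquad \pi_-\le3\cdot2^{-d-1}.$$

The proof is in Appendix D. We now prove the theorem.

*Proof of Theorem V.1.* If $r+t<D$, take a path with $D$ edges. Then $\mathbf{AB}$ has a zero entry, and both claims follow.

Otherwise, apply Theorem III.1 to the seed of Proposition V.2. Let $\mathbf C$ be the submatrix of $\mathbf{AB}$ whose rows are sinks and whose columns are sources. Worker $v$ contributes to $\mathbf C$ a matrix of rank at most $K$, supported on $W_v\times U_v$. Rank is submultiplicative under entrywise products, and $\operatorname{rank}\Lambda[W_v,U_v]\le\rho_v$. Therefore
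$$\operatorname{rank}(\Lambda\circ\mathbf C)\le K\sum_v\rho_v\le \frac{KM^3d}{4m}\,q^M .$$

Put $\mathbf H=\mathbf H_0^{\otimes M}$ and $\Theta=\mathbf H\circ\Lambda$, so that $\|\mathbf H\|\le(2d)^Mq^{M/2}$. Apply the inequality
$$|\langle\mathbf H,\mathbf Y\rangle|\le\|\mathbf H\|\sqrt{\operatorname{rank}\mathbf Y}\,\|\mathbf Y\|_F$$
to $\mathbf Y=\Lambda\circ\mathbf C$, and divide by $q^{2M}$. This gives
$$|\mathbb E(\Theta\circ\mathbf C)|\le\eta\sqrt{\mathbb E(\mathbf C\circ\mathbf C)},\qquad \eta=(2d)^M\Big(\frac{KM^3d}{4m}\Big)^{1/2}. \tag{V.1}$$
Moreover,
$$\mathbb E\Theta=(\pi_+-\pi_-)^M,\qquad \mathbb E|\Theta|=(\pi_++\pi_-)^M\ge2^{-dM}.$$
Since $\pi_-/\pi_+\le 3/d$, we also have $\mathbb E\Theta\ge(1-6M/d)\,\mathbb E|\Theta|$.

(i) Take $d=\lceil12M/(1-\varepsilon)\rceil$. If all entries of $\mathbf C$ were within $\varepsilon$ of one, then (V.1) would give
$$2\eta\ge\mathbb E\Theta-\varepsilon\,\mathbb E|\Theta|\ge\tfrac12(1-\varepsilon)2^{-dM}.$$
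This fails for a suitable $m$ that is at most $K$ times a constant depending on $D$ and $\varepsilon$.

(ii) Take $d=6$, so that $\mathbb E\Theta\ge2^{-6M}$. Choose $m=O_D(K)$ with $\eta\le2^{-6M-1}$. Let $\delta$ be the root mean square of the entries of $\mathbf C-\mathbf 1$. Then (V.1) gives $2^{-6M}-\delta\le\eta(1+\delta)$. Hence
$$\delta\ge2^{-6M-2}\ge2^{-6D-8}.$$

It remains to make the sources and sinks a constant fraction of the network. If there are $n_1$ workers, replace each source and each sink by $n_1$ copies with the same label, and keep the same adjacency rule. The diameter, the inequalities (III.3) and the active workers are unchanged. So the bound on $\delta$ holds for every choice of one copy of each source and each sink.

The source copies and the sink copies each form at least a third of the new network. Averaging over all choices of copies gives $\|\mathbf{AB}-\mathbf 1_{n\times n}\|_F\ge 2^{-6D-8}n/3$, which proves (ii).

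In both parts $q=m^2=O(K^2)$, so the size bounds follow from Theorem III.1. ∎

## VI. A Numerical Example

The table evaluates (I.4) for $D=12$. It compares the result with the bound $D-r$, which is attained on trees and on distance-regular graphs.

| Coding radius $r$ | 0 | 2 | 3 | 6 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $D-r$ | 12 | 10 | 9 | 6 | 4 | 3 | 2 | 1 | 0 |
| Worst case $t^*(D,r)$ | 12 | 12 | 11 | 10 | 10 | 9 | 6 | 3 | 0 |

Moving data across half the diameter guarantees a saving of only one sixth of the latency. Equal radii are guaranteed to work exactly when $r=t\ge3D/4$. For any $D\ge2$, the one-hop decoding used in [1] is guaranteed only when $r=D$.

## VII. Conclusions

We have determined exactly which coding and decoding radii guarantee a gradient code on every network of a given diameter. Inside the region (I.3), replication along a packing of balls suffices. Outside it, neither nonlinear encoding in the sense of Section II, nor a small power of $n$ messages per worker, nor constant-factor linear approximation suffices in the worst case.

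Three questions remain. Our size exponents are exponential in $D$, and the best power of $n$ is unknown. The error constant in Theorem V.1(ii) is exponentially small in $D$, and we do not know whether it must decay. Finally, the joint trade-off between the two radii and the computation load is open.

## Appendix

### A. Proof of Proposition III.2

A rectangle built from a zero tile has $\rho=0$.

Consider a rectangle of the first kind built from an all-one tile at index $j$, and examine the factors of $\Lambda(y,x)$ on it.

- The factor at $x_j$ equals one.
- The factors at $x_i$, $i>j$, are zero or one and do not depend on $x$.
- The primed factors do not depend on $y$.

A nonzero row is therefore determined by $y_0,\dots,y_{j-1}$, and $\rho\le q^j$.

For the second kind, the unprimed factors do not depend on $x$, and the factors at $x_i'$, $i>j$, do not depend on $y$. A nonzero row is determined by $y_0',\dots,y_{j-1}'$, and again $\rho\le q^j$.

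For each kind and each $j$, there are at most $Rq^{L-j}q^{L+1}$ rectangles built from all-one tiles. The total is at most $2(L+1)Rq^{2L+1}=MRq^{M-1}$. ∎

### B. Proof of Proposition III.3

Let $(\phi^0,\psi^0)$ and $(\phi^1,\psi^1)$ be states, with minima $(\mu^0,\nu^0)$ and $(\mu^1,\nu^1)$. By (S1), the four minima sum to at least $2D>2L$. So we may number the states so that
$$\mu^1+\nu^0>L. \tag{A.1}$$
Call the two states *close* if $\mu^0+\nu^1\le L$.

The argument has a symmetry that exchanges
$$\phi^0\leftrightarrow\psi^1,\qquad \phi^1\leftrightarrow\psi^0,\qquad (r,c)\leftrightarrow(t,c'),$$
as well as primed and unprimed coordinates, the two kinds of rectangles, and the two directions of the path below. It preserves (A.1) and closeness. We use it to omit mirror-image verifications.

*Step 1: a rectangle for close states.* If the states are close, there is a basic rectangle $(U,W)$ with the following properties.

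- **(R1)** $\{\phi^0\le L-\nu^1\}\subset U$ and $\{\psi^1\le L-\mu^0\}\subset W$.
- **(R2)** The coordinates $x_i$, $i>\mu^0$, are constant on $U\cup\{\phi^0\le L\}$. The coordinates $y_i'$, $i>\nu^1$, are constant on $W\cup\{\psi^1\le L\}$.

By symmetry, assume $\mu^0\ge\nu^1$. Let $x$ minimize $\phi^0$ and let $y$ minimize $\psi^1$. By (S2), every $\tilde y\ne y$ has $\psi^1(\tilde y)>L-\nu^1\ge L-\mu^0$. Hence $\{\psi^1\le L-\mu^0\}=\{y\}$.

Take the rectangle of the first kind with $j=\mu^0$, a tile containing the entry $(y_j,x_j)$, and symbols $e_i=x_i$ and $e_i'=y_i'$. By (S3), $U$ contains $\{\phi^0\le L\}$. The set $W$ contains $y$, and all its points share the primed coordinates of $y$. Together with (S3) for $\psi^1$, this gives (R1) and (R2).

*Step 2: the path.* For $0\le p\le D$, put $\bar p=D-p$ and
$$\phi_p=\min\{\phi^0+p,\ \phi^1+\bar p,\ \Phi_p\},\qquad \psi_p=\min\{\psi^0+p,\ \psi^1+\bar p,\ \Psi_p\}.$$
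If the states are not close, $\Phi_p$ and $\Psi_p$ are identically infinite. If they are close, set
$$\Phi_p=\mu^0+\max\{p,\,L+1-p\}\ \text{ on }U,\qquad \Psi_p=\nu^1+\max\{\bar p,\,L+1-\bar p\}\ \text{ on }W,$$
with infinite values elsewhere. The minima of $\phi_p$ and $\psi_p$ are
$$\mu_p=\min\{\mu^0+p,\ \mu^1+\bar p\},\qquad \nu_p=\min\{\nu^0+p,\ \nu^1+\bar p\}. \tag{A.2}$$

Every term changes by at most one when $p$ increases by one, and so do the labels.

At $p=0$, the terms $\phi^1+D$, $\psi^1+D$ and $\Psi_0$ are at least $D>\max(r,t)$, while $\Phi_0\ge\mu^0+L+1$. Hence $(\phi_0,\psi_0)$ has the same label as $(\phi^0,\psi^0)$. Symmetrically, $(\phi_D,\psi_D)$ has the same label as $(\phi^1,\psi^1)$.

It remains to show that $(\phi_p,\psi_p)$ is a state for $0<p<D$.

*Step 3: conditions (S1), (S2), (S3) and (S5).* Condition (S1) follows from (A.2), since each of the four possible sums is at least $D$.

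For (S2), consider which terms attain $\phi_p$ at two distinct points.

- If both come from $\phi^0$, or both from $\phi^1$, the inequality is inherited.
- If exactly one comes from $\phi^1$, the sum is at least $\bar p+p=D>L$.
- Otherwise, one comes from $\Phi_p$ and is at least $L+1-p$, and the other is at least $p$.

For (S3), suppose first that the states are not close. Then
$$\{\phi_p\le L\}=\{\phi^0\le L-p\}\cup\{\phi^1\le L-\bar p\}.$$
Since $D>2L$, at most one of these two sets is nonempty. If the first is nonempty, then $\mu_p=\mu^0+p$, and (S3) is inherited from $\phi^0$. If the second is nonempty, (S3) is inherited from $\phi^1$ in the same way.

If the states are close, then $\mu^1\ge D-\nu^1>L$. So $\{\phi_p\le L\}\subset U\cup\{\phi^0\le L\}$. When this set is nonempty, $\mu_p=\mu^0+p>\mu^0$, and (R2) applies.

For (S5), the set $\{\phi_p\le0\}$ is empty. For $\theta\ge1$, the set $\{\phi_p\le\theta\}$ is a union of at most $2\cdot3^{\theta-1}+1\le3^\theta$ boxes.

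The statements for $\psi_p$ are symmetric.

*Step 4: condition (S4).* Consider the inequalities
$$\text{(a0) }\mu^0+p\le r,\qquad \text{(a1) }\mu^1+\bar p\le r,\qquad \text{(b0) }\nu^0+p\le t,\qquad \text{(b1) }\nu^1+\bar p\le t.$$
Suppose that $(\phi_p,\psi_p)$ is active. Then (a0) or (a1) holds, and (b0) or (b1) holds. By (A.1), (a1) and (b0) cannot both hold. If (a0) and (b1) both hold, the states are close. There are three cases.

*Case 1: (b0) holds.* Then (a1) fails and (a0) holds, so the state $(\phi^0,\psi^0)$ is active. By (b0) and (S1),
$$p\le t-\nu^0\le\mu^0-c. \tag{A.3}$$
If (b1) also held, then $p\ge c$, and so $\mu^0\ge2c>L$. But (a0) and (b1) imply $\mu^0\le L$. Hence (b1) fails.

It follows that $\phi^1+\bar p>r$, $\psi^1+\bar p>t$ and $\Psi_p>t$ everywhere. By (A.3), also $\Phi_p\ge L+1+c>r$. Only the terms $\phi^0+p$ and $\psi^0+p$ matter for (S4), which therefore holds with the rectangle of $(\phi^0,\psi^0)$.

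*Case 2: (a1) holds.* This is symmetric to Case 1.

*Case 3: (b0) and (a1) both fail.* Then (a0) and (b1) hold, and the states are close. By (b1), $p\ge c+\nu^1$, so $2p\ge2c\ge L+1$. Hence, on $U$,
$$\phi_p=\Phi_p=\mu^0+p=\mu_p .$$
Off $U$, (R1) gives $\phi^0+p>(L-\nu^1)+(c+\nu^1)=r$. The other two terms also exceed $r$ there. Symmetrically, $\psi_p=\nu_p$ on $W$ and $\psi_p>t$ off $W$. So (S4) holds with the rectangle from Step 1.

The labels of $(\phi_p,\psi_p)$, $0\le p\le D$, are thus workers, and consecutive ones are equal or adjacent. ∎

### C. Proof of Proposition IV.3

Set the inputs of all workers other than the sources to zero, and write the remaining inputs as $\xi\in\mathcal A^X$. The message of worker $v$ is then a function $E_v$ of $(\xi_x)_{x\in U_v}$.

For every $v$ and every distinct nonzero row $\lambda$ of $\Lambda[W_v,U_v]$, record the value
$$E_v\big((\lambda(x)\xi_x)_{x\in U_v}\big).$$
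The whole record $\mathcal R(\xi)$ consists of $K\sum_v\rho_v$ elements of $\mathcal A$.

Fix $y\in X$, and run the code on the masked input $(\Lambda(y,x)\xi_x)_{x\in X}$. The sink $\operatorname{snk}(y)$ hears exactly the workers $v$ with $y\in W_v$. Each of their messages is either recorded in $\mathcal R(\xi)$ or equal to the constant $E_v(0)$. The inputs that the sink holds itself are all zero. Its output is $(\Lambda\xi)_y$. Since $y$ is arbitrary, $\mathcal R(\xi)$ determines $\Lambda\xi$.

Fix $e_*\in Q$. If $\zeta\in\mathcal A^Q$ vanishes at $e_*$, then
$$\zeta_e=(\Lambda_0\zeta)_{e_*}-(\Lambda_0\zeta)_e .$$
Applying this identity in each coordinate shows that $\Lambda$ is injective on inputs supported in $(Q\setminus\{e_*\})^M$. So $\mathcal R$ is injective on a copy of $\mathcal A^{(q-1)^M}$.

For finite $\mathcal A$, the claim follows by counting. For $\mathcal A=\mathbb R^N$, the map $\mathcal R$ is continuous. By invariance of domain, there is no continuous injection of a Euclidean space into one of smaller dimension, and the claim follows. ∎

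### D. Proof of Proposition V.2

Let $F$ be the field with $m$ elements, let $Q=F^2$, and let $\chi:F\to\{\pm1\}$ be a nontrivial additive character. For parameters $\lambda_i,\lambda_i'\in F$, $1\le i\le d$, and for $I\subset\{1,\dots,d\}$, put
$$\mathbf G_I=\sum_{i\in I}(1,\lambda_i)^T(1,\lambda_i').$$
If $|I|\ge2$, then $\det\mathbf G_I$ is a nonzero quadratic polynomial in the parameters, because it contains $\lambda_i\lambda_j'$ for distinct $i,j\in I$. The product of these determinants has degree less than $2^{d+1}\le m$. We can therefore fix parameters for which all these $\mathbf G_I$ are nonsingular.

For a column $e\in Q$ and a row $e'\in Q$, define the signs
$$\sigma_i(e',e)=\chi\big((e_1+\lambda_ie_2)(e_1'+\lambda_i'e_2')\big),\qquad \sigma_I=\prod_{i\in I}\sigma_i=\chi(e^T\mathbf G_Ie').$$
For $|I|\ge2$, the matrix $\sigma_I$ is a Hadamard matrix of order $m^2$, so $\|\sigma_I\|=m$.

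For every nonempty $I$, we have $\mathbb E\sigma_I=m^{-\operatorname{rank}\mathbf G_I}\le1/m$. By Fourier inversion on $\{\pm1\}^d$, each pattern $(\sigma_1,\dots,\sigma_d)$ occurs on a fraction of the entries between $2^{-d-1}$ and $3\cdot2^{-d-1}$.

Let $\Lambda_0(e',e)=1$ if some $\sigma_i(e',e)$ equals $-1$, and let it be zero otherwise. For each $i$ and each $z\in F$, the columns with $e_1+\lambda_ie_2=z$ and the rows with $\chi(z(e_1'+\lambda_i'e_2'))=-1$ form an all-one submatrix. These cover all the ones, so $R\le dm\le q$.

Define $P:\{\pm1\}^d\to\mathbb R$ as follows. It equals $1-d$ at the all-plus point, $1$ at the $d$ points with exactly one minus sign, $-1$ at the all-minus point, and $0$ elsewhere. Its sum is $(1-d)+d-1=0$. Its sum against any single coordinate is $(1-d)+(d-2)+1=0$. So the Fourier coefficients $\hat P(I)$ vanish for $|I|\le1$. Also,
$$\sum_I|\hat P(I)|\le\sum_{\sigma}|P(\sigma)|=2d .$$

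Set
$$\mathbf H_0=P(\sigma_1,\dots,\sigma_d)=\sum_{|I|\ge2}\hat P(I)\,\sigma_I .$$
Then $\|\mathbf H_0\|\le2dm$. The matrix $\mathbf H_0\circ\Lambda_0$ equals $1$ on $d$ sign patterns, $-1$ on one pattern, and $0$ elsewhere. This gives the bounds on $\pi_\pm$. ∎
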